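\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Typicality Matching Theorem for Correlated Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In graph matching, the vertex labels of a graph are to be recovered from a correlated labeled graph. Shirani, Garg and Erkip gave a condition under which \textit{typicality matching} recovers almost all labels of a pair of correlated Erd\H{o}s-R\'enyi graphs with edge attributes in a finite alphabet. This paper gives a short, self-contained proof of their theorem. The analysis of joint types of permuted sequences is replaced by a bound on one additive score, which is obtained for all labelings at once from convexity, Markov's inequality and summation by parts. The proof covers the case of equality in the original condition and does not need the original assumption on likelihood ratios. It also shows that typicality matching attains the constant in the known converse whenever the information density is bounded from above.
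\end{abstract}

\section{Introduction}

Network data is often published with the identities of the users removed. An attacker who holds a second, labeled network on the same users may restore these identities by aligning the two networks \cite{NS}. This task is known as \textit{graph matching}, and a basic question is how much correlation it requires.

In the \textit{correlated Erd\H{o}s-R\'enyi} (CER) model, the pairs of corresponding edges are independent and have a common joint distribution. For binary edges, exact recovery was studied in \cite{CK}, recovery of almost all labels in \cite{CKMP}, and recovery of a positive fraction in \cite{HM}. Sharp thresholds for binary or Gaussian edges were found in \cite{Gan,WXY,DD}, and sparse inhomogeneous graphs were treated recently in \cite{Vas}.

For an arbitrary joint distribution on a finite alphabet, Shirani, Garg and Erkip \cite{SGE18,SGE} proposed the \textit{typicality matching} (TM) strategy, which outputs a labeling that makes the two adjacency matrices jointly typical. Their main result \cite[Theorem 4]{SGE} gives a sufficient condition for its success in terms of two exponents $E_a$ and $E'_a$. The proof reduces permutations to a standard form and derives each exponent by the method of types, from a partition of the indices into six classes for $E_a$ and four classes for $E'_a$. It then uses a continuity estimate for divergence and a union bound \cite[Appendices A, B and H]{SGE}. We know of no other proof of this theorem.

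In this work, we prove the theorem without deriving either exponent. The contributions are the following:
\begin{itemize}
\item We bound an additive score simultaneously for all labelings (Theorem \ref{th:uniform}). The argument involves no counting of types, no transfer matrices and no optimization.
\item We deduce that TM succeeds when a truncated mutual information exceeds $2\log n/n$ by a constant factor (Theorem \ref{th:trunc}).
\item We bound both exponents by half of the truncated mutual information, by evaluating each at one point. This gives \cite[Theorem 4]{SGE} under weaker hypotheses (Theorem \ref{th:main}).
\end{itemize}

The closest earlier argument is that of Ding and Du \cite[Section 2]{DD}, for sparse binary graphs and a densest-subgraph estimator. The weights $1-1/j$ for edge orbits of length $j$, the nested sets of vertices on short cycles, and the separate treatment of special orbits all appear there. They obtain the weights from asymptotics of moment generating functions and combine them through a constrained minimization, using a density constraint built into their estimator. Here the weights come from Lemma \ref{lem:cycle}, which holds for every distribution, and no such constraint is needed. From Wu, Xu and Yu \cite{WXY} we take the observation that edges between correctly labeled vertices need only a union bound over vertex sets. The averaging in Lemma \ref{lem:cycle} follows the method of Hoeffding and Janson \cite{Jan}, and the use of information density as a score goes back to Shannon \cite{Sha}.

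Sections \ref{sec:not} and \ref{sec:form} fix the notation and the model. Section \ref{sec:perm} contains the tools, and Section \ref{sec:CER} applies them to the TM strategy. Section \ref{sec:conc} concludes.

\section{Notation}\label{sec:not}
We write $[n]=\{1,\dots,n\}$ and $N=\binom n2$. The set of permutations of $[n]$ is $\mathcal S_n$, and a permutation acts on unordered pairs by $\pi(\{i,j\})=\{\pi(i),\pi(j)\}$. The Kullback-Leibler divergence is $D(\cdot\|\cdot)$. Logarithms are natural; condition \eqref{eq:cond} below does not depend on the base. The pair $(X,Y)$ has distribution $P$ on $\mathcal X\times\mathcal Y$, and $Q=P_XP_Y$ is the product of its marginals. Symbols of marginal probability zero are discarded.

\section{Problem Formulation}\label{sec:form}
Edge attributes lie in alphabets $\mathcal X$ and $\mathcal Y$ of size at most $l$. As in \cite{SGE}, $l$ is fixed, while $P=P^{(n)}$ may depend on the number of vertices $n$.

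\begin{Definition}[\bf CER Pair]
A CER pair consists of two graphs whose vertices are labeled bijectively by $[n]$. For each unordered pair $e$ of distinct labels, the corresponding edges have attributes $X_e$ and $Y_e$. The $N$ pairs $(X_e,Y_e)$ are independent with distribution $P$.
\end{Definition}

\begin{Definition}[\bf Successful Matching]
A matching strategy observes the first graph with its labels and the second graph without them. It outputs an estimate $\hat\sigma$ of the labeling $\sigma$ of the second graph. It succeeds if $\Pr(\hat\sigma(v)=\sigma(v))\to1$ as $n\to\infty$, where $v$ is a uniformly random vertex.
\end{Definition}

We identify $\hat\sigma$ with $\pi=\sigma\circ\hat\sigma^{-1}\in\mathcal S_n$. Under $\hat\sigma$, the attribute $X_e$ is aligned with $Y_{\pi(e)}$, and the number of correct labels is the number of fixed points of $\pi$.

\begin{Definition}[\bf Strong Typicality]
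A sequence of pairs in $\mathcal X\times\mathcal Y$ is $\epsilon$-typical if its empirical distribution $t$ vanishes outside the support of $P$ and satisfies $|t(x,y)-P(x,y)|\le\epsilon$ for all $x,y$.
\end{Definition}

\section{Permutations of Correlated Sequences}\label{sec:perm}
On a typical sequence, the average of a bounded function is close to its mean under $P$. To rule out a labeling, it is therefore enough to show that one such average is too small. This section gives the required upper bound and relates the mean to the exponents of \cite{SGE}.

\subsection{Scores of Permuted Sequences and Graphs}

\begin{Definition}[\bf Score]
A score is a function $w:\mathcal X\times\mathcal Y\to\mathbb R$ such that
\begin{equation}\label{eq:score}
\sum_y P_Y(y)\exp(w(x,y))\le1\qquad\text{for all }x\in\mathcal X.
\end{equation}
The total score of $\pi\in\mathcal S_n$ is $W(\pi)=\sum_e w(X_e,Y_{\pi(e)})$.
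\end{Definition}

\begin{Lemma}\label{lem:cycle}
Let $w$ be a score and $r\ge2$. Let $(X_i,Y_i)$, $i\in[r]$, be independent with distribution $P$, and put $Y_{r+1}=Y_1$ and $V=\sum_{i=1}^r w(X_i,Y_{i+1})$. Then
\[
\EE\exp(\theta V)\le1\qquad\text{for }0\le\theta\le1-1/r.
\]
\end{Lemma}
\begin{proof}
Let $V_i=V-w(X_i,Y_{i+1})$. The pair $(X_r,Y_r)$ enters $V_r$ only through the term $w(X_{r-1},Y_r)$. By \eqref{eq:score}, averaging over this pair removes that term from $\exp(V_r)$ and leaves a factor of at most one. Repeating this for the pairs $r-1,\dots,2$ gives $\EE\exp(V_r)\le1$. By rotation, $\EE\exp(V_i)\le1$ for all $i$. Since $\frac1r\sum_iV_i=(1-\frac1r)V$, the variable $\theta V$ is a fixed convex combination of $0,V_1,\dots,V_r$. The claim follows from the convexity of the exponential.
\end{proof}

\begin{Theorem}\label{th:uniform}
Let $w$ be a score with $w\le b$, where $b\ge0$. Let $0<\delta\le\frac12$ and $\lambda=\delta^{-1}\log\EE\exp(\delta w(X,Y))$. With probability at least $1-2^{-n}$, every $\pi\in\mathcal S_n$ satisfies
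\begin{equation}\label{eq:uniform}
W(\pi)\le\binom m2\lambda+(n-m)\log n+\Big(\frac2\delta+\frac b2\Big)n,
\end{equation}
where $m$ is the number of fixed points of $\pi$.
\end{Theorem}

The proof is in Appendix \ref{app:uniform}. It rests on the fact that the factor $1-1/j$ occurs twice. A vertex on a cycle of length $j$ costs about $(1-1/j)\log n$ in a union bound over permutations, and Lemma \ref{lem:cycle} allows the exponent $1-1/j$ on the edges at that vertex. The two factors cancel, so each mislabeled vertex accounts for $\log n$ in \eqref{eq:uniform}, whatever the length of its cycle.

\subsection{Truncated Mutual Information}

\begin{Definition}[\bf Truncated Mutual Information]
Let $\imath(x,y)=\log\frac{P(x,y)}{Q(x,y)}\in[-\infty,\infty)$ be the information density. For $b\ge2$, define
\[
u=\min(\imath,b),\qquad I_b=\EE\,u(X,Y),\qquad q_b=\Pr(\imath(X,Y)>b).
\]
\end{Definition}

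\begin{Lemma}\label{lem:moment}
For $b\ge2$, we have $(b-1)q_b\le I_b$ and $\EE\,u(X,Y)^2\le C_bI_b$, where $C_b=2\exp(b)$.
\end{Lemma}
\begin{proof}
Let $h=u-1+\exp(-\imath)$ on the support of $P$. Since $\EE\exp(-\imath(X,Y))\le1$, we have $\EE\,h(X,Y)\le I_b$. Where $\imath\le b$, Taylor's theorem gives $h=u-1+\exp(-u)\ge u^2/C_b\ge0$. Where $\imath>b$, we have $h\ge b-1\ge1\ge u^2/C_b$. Taking expectations gives both claims.
\end{proof}

For $0\le a<1$, the exponents of \cite[Theorems 1 and 2]{SGE} are
\begin{align*}
E_a&=\frac12\min_{s',s''}\Big\{(1-a)D(s'\|P_X)+aD(s''\|P_X)+D\big(P\|(1-a)P_XP_{Y''}+aP\big)\Big\},\\
E'_a&=\min_{t',t''}\Big\{\frac{1-a}3D(t'\|Q)+aD(t''\|P)\Big\}.
\end{align*}
The minima are over probability distributions with $(1-a)s'+as''=P_X$ and $(1-a)t'+at''=P$, and $P_{Y''}=\sum_xs'(x)P_{Y|X}(\cdot|x)$. We use only these definitions. The choice $s'=s''=P_X$ gives
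\begin{equation}\label{eq:Ea}
E_a\le\tfrac12D\big(P\|(1-a)Q+aP\big).
\end{equation}

\begin{Lemma}\label{lem:exp}
Let $0<a\le\frac14$ and $b=1+2\log(1/a)$. Then $I_b\ge\min\{a,\,2\max(E_a,E'_a)\}$.
\end{Lemma}
\begin{proof}
Appendix \ref{app:exp}.
\end{proof}

\section{Matching Erd\H{o}s-R\'enyi Graphs}\label{sec:CER}

\subsection{The Typicality Matching Strategy}
The TM strategy outputs a uniformly random labeling from the set
\[
\widehat\Sigma=\big\{\pi\in\mathcal S_n:\ (X_e,Y_{\pi(e)})_e\text{ is $\epsilon$-typical}\big\},
\]
and fails if this set is empty. In \cite[Appendix H]{SGE}, the tolerance $\epsilon=\epsilon_n$ is chosen so that $n\epsilon\to\infty$ sufficiently slowly. We allow any tolerance with
\begin{equation}\label{eq:eps}
n\epsilon\to\infty\qquad\text{and}\qquad n\epsilon=o(\log n).
\end{equation}

\begin{Theorem}\label{th:trunc}
Suppose that $\liminf_{n\to\infty}nI_b/\log n>2$ for some constant $b\ge2$. Then for every $\beta<1$, with probability tending to one, $\widehat\Sigma$ is nonempty and each of its elements has at least $\beta n$ fixed points. In particular, the TM strategy succeeds.
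\end{Theorem}
\begin{proof}
Appendix \ref{app:trunc}.
\end{proof}

The theorem of Shirani, Garg and Erkip follows.

\begin{Theorem}[{\cite[Theorem 4]{SGE}}]\label{th:main}
Let $\alpha_n\to1$, and suppose that for all large $n$ the distribution $P^{(n)}$ satisfies
\begin{equation}\label{eq:cond}
2(1-\alpha)\frac{\log n}{n-1}\le\max(E_{\alpha^2},E'_{\alpha^2})
\end{equation}
for $0\le\alpha\le\alpha_n$. Then the TM strategy succeeds. In fact, it suffices that \eqref{eq:cond} holds for one fixed $\alpha\in(0,\frac12)$ and all large $n$.
\end{Theorem}
\begin{proof}
Fix such an $\alpha$, and apply Lemma \ref{lem:exp} with $a=\alpha^2$. The numbers $a$ and $b$ do not depend on $n$. Hence $I_b\ge4(1-\alpha)\frac{\log n}{n-1}$ for large $n$. Since $4(1-\alpha)>2$, Theorem \ref{th:trunc} applies.
\end{proof}

\begin{Remark}
In \cite{SGE}, the result is phrased as the achievability of a family of sets of distributions, which means success along every sequence drawn from the family. It is also assumed there that the positive part of $\log(Q/P)$ is $o(\log n)$ on the support of $P$. Theorem \ref{th:main} does not need this assumption. Its last sentence also contains the partial matching result \cite[Corollary 3]{SGE}.
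\end{Remark}

\begin{Remark}
If $\imath$ is bounded from above uniformly in $n$, then $I_b=I(X;Y)$ for a large constant $b$. Theorem \ref{th:trunc} then has the same constant as the necessary condition $I(X;Y)\ge(2-o(1))\log n/n$ of \cite[Corollary 4]{SGE}. In comparison, \eqref{eq:cond} at $\alpha=0$ asks for $I(X;Y)\ge4\log n/(n-1)$. For Gaussian and dense binary edges, maximum likelihood is known to attain the constant $2$ \cite{Gan,WXY}.
\end{Remark}

\begin{Remark}
The typicality bound \cite[Theorem 1]{SGE} is not used above. It has a short proof of its own by a known method, recorded in Appendix \ref{app:single}. However, a union bound based on it leaves no room for the error terms when \eqref{eq:cond} holds with equality, a case that the last step of \cite[Appendix H]{SGE} does not address. The weights $1-1/j$ provide this room.
\end{Remark}

\subsection{The Erasure Model}
In the erasure model, $P(0,0)=1-p_n$, $P(1,0)=(1-s)p_n$ and $P(1,1)=sp_n$, with $s$ fixed. For $\frac14<s<\frac12$, it is shown in \cite[Theorem 5 and Appendix I]{SGE} that TM succeeds with $p_n=c\log n/n$ for some $c<2/s$.

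\begin{Corollary}
In the erasure model with $p_n=c\log n/n$, the TM strategy succeeds for all constants $c>0$ and $s\in(0,1]$.
\end{Corollary}
\begin{proof}
Choose $b\ge2$ with $(b-1)sc>2$. Since $\imath(1,1)=\log(1/p_n)\to\infty$, Lemma \ref{lem:moment} gives $I_b\ge(b-1)sp_n$ for large $n$. Apply Theorem \ref{th:trunc}.
\end{proof}

Other estimators are known to recover almost all labels in still sparser graphs \cite{CKMP}.

\section{Conclusion}\label{sec:conc}
We have derived the typicality matching theorem for CER graphs from one inequality for cycles and one union bound over permutations of vertex subsets. The argument removes an assumption of the original theorem and reaches the converse constant when the information density is bounded from above. We have not treated the community, multiple-graph and seeded models of \cite{SGE}.

\appendices

\section{Proof of Theorem \ref{th:uniform}}\label{app:uniform}
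Let $\tau$ be a permutation of a set $\mathcal B\subseteq[n]$, and let $c(\tau)$ be its number of cycles, including fixed points. The \textit{level} of a vertex of $\mathcal B$ is the length of its cycle. The level of a pair in $\mathcal B$ is the larger of the levels of its endpoints. Call a pair \textit{special} if some power of $\tau$ exchanges its endpoints. Both the level and the property of being special are constant along each orbit of $\tau$ on pairs.

The endpoints of a special pair are opposite points of an even cycle, so there are at most $n/2$ special pairs. If a pair of level $j$ is not special, then a power of $\tau$ that fixes the pair fixes both endpoints. Its orbit therefore has length at least $j$.

Let $n_j$ be the number of vertices of level $j$, and let $W_j$ be the sum of $w(X_e,Y_{\tau(e)})$ over the non-special pairs of level $j$. Define
\begin{align*}
\theta_1&=\delta,&\Delta_1(\tau)&=W_1-\tbinom{n_1}2\lambda,\\
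\theta_j&=1-1/j,&\Delta_j(\tau)&=W_j-n_j\log n\qquad(2\le j\le n),
\end{align*}
and put $Z(\tau)=\sum_{j=1}^n\theta_j\Delta_j(\tau)$.

Distinct orbits involve disjoint sets of the independent pairs $(X_e,Y_e)$, so $\EE\exp(\sum_j\theta_jW_j)$ is a product over orbits. Each of the $\binom{n_1}2$ pairs of level one contributes $\exp(\delta\lambda)$. Every other orbit contributes at most one, by Lemma \ref{lem:cycle}. Since $\sum_j(1-1/j)n_j=|\mathcal B|-c(\tau)$, we get
\[
\EE\exp(Z(\tau))\le n^{c(\tau)-|\mathcal B|}.
\]
A permutation of $\mathcal B$ is built by inserting the elements in turn, each either as a new cycle or directly after an earlier element. This gives the classical identity $\sum_\tau n^{c(\tau)}=\prod_{i=0}^{|\mathcal B|-1}(n+i)$, and the product is at most $(2n)^{|\mathcal B|}$. Hence
\[
\sum_{\mathcal B\subseteq[n]}\sum_\tau\EE\exp(Z(\tau))\le\sum_{\mathcal B\subseteq[n]}2^{|\mathcal B|}=3^n.
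\]
By Markov's inequality, outside an event of probability at most $3^n\exp(-2n)\le2^{-n}$, we have $Z(\tau)\le2n$ for all $\mathcal B$ and $\tau$.

Assume this, and let $\pi\in\mathcal S_n$. For each $k\in[n]$, take $\tau$ to be the restriction of $\pi$ to its vertices of level at most $k$. Then
\[
Z_k:=\sum_{j\le k}\theta_j\Delta_j(\pi)=Z(\tau)\le2n.
\]
Since $\theta_1\le\theta_2\le\dots\le\theta_n$, summation by parts gives
\[
\sum_{j=1}^n\Delta_j(\pi)=\frac{Z_n}{\theta_n}+\sum_{k=1}^{n-1}\Big(\frac1{\theta_k}-\frac1{\theta_{k+1}}\Big)Z_k\le\frac{2n}{\theta_1}=\frac{2n}\delta.
\]
The left side is the score of the non-special pairs minus $\binom m2\lambda+(n-m)\log n$. The special pairs add at most $bn/2$ to $W(\pi)$, which proves \eqref{eq:uniform}. \qed

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}
Write $q=q_b$. If $q>a$, then $I_b\ge a$ by Lemma \ref{lem:moment}. Otherwise, let $t'$ be $P$ conditioned on $\{\imath\le b\}$, and let $t''=(P-(1-a)t')/a$. On the support of $P$, the ratio $t''/P$ equals $1/a$ where $\imath>b$, and equals $\frac{a-q}{a(1-q)}\in[0,1]$ elsewhere. So $t''$ is a probability distribution, and
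\[
aD(t''\|P)\le q\log(1/a)=\tfrac12(b-1)q.
\]
Also,
\[
(1-a)D(t'\|Q)\le(1-q)D(t'\|Q)=I_b-bq+(1-q)\log\frac1{1-q}\le I_b-(b-1)q.
\]
It follows that
\[
G:=\frac{1-a}2D(t'\|Q)+aD(t''\|P)\le\frac{I_b}2.
\]
We have $E'_a\le G$ by definition. Since $P=(1-a)t'+at''$, inequality \eqref{eq:Ea} and the joint convexity of divergence give $E_a\le G$ as well. \qed

\section{Proof of Theorem \ref{th:trunc}}\label{app:trunc}
By Chebyshev's inequality, the identity permutation lies outside $\widehat\Sigma$ with probability at most $\sum_{x,y}P(x,y)/(N\epsilon^2)=1/(N\epsilon^2)$. This tends to zero by \eqref{eq:eps}.

By hypothesis, there is a constant $\kappa<1$ with $n\log n\le\kappa NI_b$ for large $n$. Fix $\delta\in(0,1/b]$, and define
\[
w=\log\big(\delta+(1-\delta)\exp(u)\big),\qquad\mu=\EE\,w(X,Y).
\]
This is a score, because $u\le\imath$ and $\sum_yP_Y(y)\exp(\imath(x,y))=1$. Since $\exp(w)$ is at least $\delta$ and lies between $1$ and $\exp(u)$, we have $\log\delta\le w\le b$ and $|w|\le|u|$. Concavity of the logarithm gives $w\ge(1-\delta)u$, so $\mu\ge(1-\delta)I_b\ge0$. The inequality $\exp(z)\le1+z+z^2$ for $z\le1$ and Lemma \ref{lem:moment} give
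\[
\lambda=\delta^{-1}\log\EE\exp(\delta w(X,Y))\le\mu+\delta\,\EE\,w(X,Y)^2\le\mu+\delta C_bI_b.
\]

Suppose that the event of Theorem \ref{th:uniform} holds, and let $\pi\in\widehat\Sigma$ have $m=\rho n$ fixed points. Typicality and \eqref{eq:eps} give
\[
W(\pi)\ge N\mu-N\epsilon\,l^2\max|w|=N\mu-o(n\log n).
\]
On the other hand, \eqref{eq:uniform} and $\binom m2\le\rho N$ give
\[
W(\pi)\le\rho N\mu+\delta C_bNI_b+(1-\rho)\kappa NI_b+O(n).
\]
Comparing the two bounds and dividing by $NI_b\ge n\log n$, we obtain $(1-\rho)(1-\delta-\kappa)\le\delta C_b+o(1)$. Therefore
\[
1-\rho\le\frac{(C_b+1)\delta}{1-\kappa}+o(1),
\]
where the $o(1)$ term is deterministic and does not depend on $\pi$. If the constant $\delta$ is small enough, the right side is less than $1-\beta$ for large $n$. \qed

\section{The Typicality Bound for a Single Permutation}\label{app:single}
This appendix is independent of the proof of Theorem \ref{th:main}. It uses the known comparison of long cycles with cycles of length two \cite{CK,CMK,WXY}, which is also a case of Finner's inequality \cite{Fin}.

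\begin{Proposition}
Let $(X_i,Y_i)$, $i\in[n]$, be independent with distribution $P$, and let $\pi\in\mathcal S_n$ have $an$ fixed points. Put $R=(1-a)Q+aP$, and let $M$ be the maximum of $|\log(P/R)|$ on the support of $P$. Then $(X_i,Y_{\pi(i)})_{i\in[n]}$ is $\epsilon$-typical with probability at most
\[
\eta:=\exp\Big(-\frac n2\big(D(P\|R)-\epsilon|\mathcal X||\mathcal Y|M\big)\Big).
\]
\end{Proposition}
\begin{proof}
Let $f=P/R$ on the support of $P$ and $f=0$ elsewhere, and let $F=\prod_if(X_i,Y_{\pi(i)})^{1/2}$. Let $A$ be the matrix indexed by $\mathcal X\times\mathcal Y$ whose entry at $((x,y),(x',y'))$ is $(P(x,y)f(x,y')P(x',y'))^{1/2}$. Its Frobenius norm is $\|A\|=(\EE_Qf)^{1/2}$. A cycle of length $r\ge2$ contributes the factor $\operatorname{tr}A^r\le\|A\|^r$ to $\EE F$, and a fixed point contributes at most $(\EE_Pf)^{1/2}$. By the weighted arithmetic-geometric mean inequality, $\EE F\le(\EE_Rf)^{n/2}=1$. Typicality implies $F\ge1/\eta$, so Markov's inequality gives the claim.
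\end{proof}

Together with \eqref{eq:Ea}, this gives the bound of \cite[Theorem 1]{SGE} without its type-counting term $\zeta_n$. The quantity $\epsilon|\mathcal X||\mathcal Y|M$ is the explicit term of the continuity estimate \cite[Proposition 4]{SGE}, from which the error $\delta_\epsilon$ in that theorem is derived.

\end{document}
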